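# Optimal Stopping Rules for Gene-Exchange Markov Chains on Many Loci

Claude

*Autonomous unpublished manuscript*

Lazzeroni and Lange (1997) carry out exact tests of genetic equilibrium by exchanging genes at random, and they suggest that knowledge of the allele totals might permit faster stopping rules. For $n\ge40$ observations on $J\le e^n$ loci, we bound from both sides the least expected number of steps needed to stop exactly at stationarity from the worst starting table. The bounds are explicit in the allele totals. They agree to within $O(Jn)$ when all loci are biallelic, when $J$ is bounded and, for the haplotype chain, when its fixed locus is at least as polymorphic as the others. For biallelic loci with allele frequencies bounded away from 0, the haplotype chain needs $[(J-1)n\ln(nJ)]/2+O(Jn)$ steps and the genotype chain needs $[Jn\ln(nJ)]/2+O(Jn)$. For fixed $J$, the first leading term equals that of Lazzeroni and Lange, and the second is half of theirs. The same bounds locate the separation cutoff of the continuous-time chains in these cases.

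*Key words and phrases.* Exact inference, stopping rule, separation distance, Hardy–Weinberg, linkage equilibrium, random transpositions.

## 1. Introduction

An exact test of linkage or Hardy–Weinberg equilibrium compares an observed table with a random table having the same allele totals. Lazzeroni and Lange (1997) generate such tables by repeatedly exchanging two genes at a random locus. To analyze their haplotype and genotype chains, they label the genes and wait until a checking scheme has marked all of them. For fixed $J$, this takes $[(J-1)n\ln n]/2+O(n)$ and $Jn\ln n+O(n)$ steps, respectively. Their paper ends by raising the possibility of faster rules adapted to the allele totals. To learn how much can be gained, one needs a lower bound valid for every rule. Since marker panels now often contain more loci than people, the dependence on $J$ also matters.

Earlier sharp results concern a single shuffled locus. Diaconis and Shahshahani (1981) find the variation distance cutoff for random transpositions. White (2019) reports an error in the strong stationary time of Matthews (1988), on which Lazzeroni and Lange rely, and supplies a replacement. Francis and Nestoridi (2026) give the separation profile. Diaconis and Saloff-Coste (2006) treat separation for the Bernoulli–Laplace urn, which corresponds to a $2\times2$ table. In variation distance, Diaconis and Holmes (2002) analyze perfect matchings, which correspond to one genotyped locus with all alleles distinct. Simper (2022) obtains bounds for two-way tables, and Shen (2026) finds profiles for decks with repeated cards. For several loci, Caputo and Parisi (2022) prove entropy decay estimates for a general class of exchange processes. Estimates of this kind do not locate the optimal stopping time. Even a cutoff in variation distance need not imply one in separation [Hermon, Lacoin and Peres (2016)].

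This paper bounds the optimal stopping time in terms of three explicit sums of allele counts, uniformly for $n\ge40$ and $J\le e^n$. The bounds match in the three cases listed in the abstract. Two features emerge for biallelic loci with common alleles. First, the genotype chain can be stopped exactly at stationarity in a time at which on the order of $\sqrt{nJ}$ genes have never been selected. Second, although disequilibrium can reside in any of $\binom J2$ pairs of loci, the answer involves $nJ$ rather than $nJ^2$. For rare variants, the number of pairs does govern the answer until the average person carries about one variant.

Sections 2 and 3 define the chains and state the bounds. Section 4 gives two descriptions of a partly shuffled locus. In Section 5, we construct starting tables and events that defeat every faster rule. Section 6 proves the upper bound by averaging over relabelings of the observations. Section 7 contains examples, and the Appendix supplies three supporting calculations.

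## 2. Markov chains and allele totals

The data form a tableau with $N$ rows and $J$ columns, whose entries are genes. Column $j$ holds $n_{jk}\ge1$ genes of allele $k$ for $1\le k\le K(j)$. One step selects one of the first $L$ columns uniformly, selects two rows uniformly with replacement and exchanges the two genes so specified. We call these $L$ loci *moving*.

For the haplotype chain, $N=n$ and $L=J-1\ge1$. A *unit* is a row, and the table counts the rows of each type. For the genotype chain, $N=2n$ and $L=J$. A unit is the pair of rows belonging to one person, and the table counts multilocus genotypes, ignoring the order of a person's two genes at each locus.

In both cases the law of the next table depends on the tableau only through the current table. The tables form an irreducible, aperiodic chain with transition matrix $P$. Its stationary distribution $\pi$ is the law of the table under $\Pr_0$, the distribution that makes all $J$ columns independent and uniformly arranged [Lazzeroni and Lange (1997)].

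Designate one most frequent allele at each locus, and call the genes of all other alleles *minor*. We measure polymorphism by their number $m_j=N-\max_k n_{jk}$. For $j\le L$, put

$$S_j=\sum_{l\le L,\ l\ne j}\min(m_j,m_l),\qquad \kappa_j=\begin{cases}1,&K(j)\le2,\\ K(j)\ln(nJ),&K(j)\ge3.\end{cases}$$

Define

$$B=\sum_{j\le L}\min(N,S_j),\qquad B^+=\sum_{j\le L}\min(\kappa_jN,S_j).$$

For the haplotype chain, let $A=\sum_{j<J}\min(m_j,m_J)$ and $M=0$. For the genotype chain, let $A=0$ and $M=\sum_jm_j$. The sum $A$ accounts for linkage to the fixed locus, $B$ for linkage between moving loci and $M$ for Hardy–Weinberg disequilibrium. Finally, set

$$\Lambda=1+A+\sqrt{B+M},\qquad \Lambda^+=1+A+\sqrt{B^++M}.$$

Throughout, $n\ge40$, the letter $C$ denotes an absolute constant that may change from line to line, and $u^{\underline f}=u(u-1)\cdots(u-f+1)$.

## 3. Stopping rules and separation

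A stopping rule may use the entire past of the tableau and independent randomization. It is *exact* from the table $x$ if the table at which it stops has law $\pi$. Every strong stationary time is exact. Let

$$H=\max_x\ \min\{E_x(T):T\text{ is exact from }x\}.$$

It is convenient to place the steps at the points of a Poisson process of intensity $LN/2$. Each pair of rows is then exchanged at rate $1/N$ in each moving column, and the columns are independent. Write $P_t$ for the resulting transition function on tables and

$$s(t)=\max_{x,y}\left[1-\frac{P_t(x,y)}{\pi(y)}\right]$$

for the separation distance. In continuous time, the separation from a given state is the tail probability of the fastest strong stationary time from that state [Fill (1991)].

**PROPOSITION 1.** *For every table $x$ and every function $g\ge0$ on tables with $\pi(g)=1$, we have $1-P_tg(x)\le s(t)$ and*

$$\int_0^\infty[1-P_tg(x)]\,dt\le\frac{2H}{LN}\le\int_0^\infty s(t)\,dt.$$

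PROOF. The first claim follows from $P_t(x,y)\ge[1-s(t)]\pi(y)$. The function $h=\sum_{r\ge0}(1-P^rg)$ equals $(LN/2)\int_0^\infty(1-P_tg)\,dt$. It satisfies $\pi(h)=0$ and $h-Ph=1-g\le1$. For an exact rule of finite mean, optional stopping gives $h(x)\le E_x(T)$. Conversely, Lovász and Winkler (1995) show that the least mean of an exact rule from $x$ is $\max_y[E_x(T_y)-E_\pi(T_y)]$, where $T_y$ is the hitting time of $y$. The bracketed difference equals $\sum_{r\ge0}[1-P^r(x,y)/\pi(y)]$, which yields the upper bound. □

Our main result is proved in Sections 5 and 6.

**THEOREM.** *Suppose that $n\ge40$ and $J\le e^n$. For either chain and all allele totals,*

$$\frac{LN}{2}(\ln\Lambda-C)\le H\le\frac{LN}{2}(\ln\Lambda^++C). \tag{1}$$

*Furthermore,*

$$\begin{aligned}s(\ln\Lambda-c)&\ge1-Ce^{-c},&&0\le c\le\ln\Lambda,\\ s(\ln\Lambda^++c)&\le Ce^{-c/2},&&c\ge0.\end{aligned} \tag{2}$$

It follows that $H=(LN/2)[\ln\Lambda+O(1)]$ in each of the following cases.

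- (a) Every locus has at most two alleles. Then $B^+=B$.
- (b) The number of loci is bounded. Here $S_j\le JN$ gives $B^+\le JB$.
- (c) The chain is the haplotype chain, and $m_J\ge\eta\max_jm_j$ for a fixed $\eta>0$. Then $B^+\le(\sum_{j<J}m_j)^2\le A^2/\eta^2$.

In these cases, (2) gives a separation cutoff whenever $\Lambda\to\infty$. For general totals, $(\Lambda^+/\Lambda)^2\le\min(J,\max_j\kappa_j)$.

## 4. Pinned genes at a single locus

Consider one moving column, and drop the subscript $j$. Label its genes, so that a state is a bijection $w$ from rows to genes. The generator $\mathcal L$ is symmetric and therefore also governs densities relative to the uniform law.

A *pinning* $z$ assigns distinct genes to some set of $f$ rows. The uniform law on its extensions has density $\psi_z(w)=N^{\underline f}1_{\{w\supset z\}}$. If the pin at row $a$ is removed, its gene can occupy row $a$ or any of the $N-f$ free rows. Summing over these possibilities gives

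$$\mathcal L\psi_z=\frac{N-f+1}{N}\sum_a(\psi_{z\setminus a}-\psi_z)+\frac1N\sum_{a<b}(\psi_{z\circ(ab)}-\psi_z),$$

where $a$ and $b$ range over pinned rows. Hence $e^{t\mathcal L}\psi_z=E(\psi_{Z_t})$ for a process $Z_t$ in which each pin is released at rate $(N-f+1)/N$ and each pair of pins is exchanged at rate $1/N$. This is Broder's checking argument [Diaconis (1988)], written as a dual process in the sense of Diaconis and Fill (1990).

The number of pins is a death process with rates $f(N-f+1)/N$. Substitution shows that $f/(N-f)$ and $f^{\underline2}/(N-f)^{\underline2}$ are eigenfunctions, with eigenvalues $-1$ and $-\gamma$, where $\gamma=2-2/N$. Given its size, the set of pinned genes is a uniform subset of the initial one. Thus, if there are initially at most $3N/4$ pins, distinct genes $\alpha,\beta$ satisfy

$$\Pr(\alpha\text{ is pinned at }t)\le4e^{-t},\qquad \Pr(\alpha,\beta\text{ are pinned at }t)\le18e^{-\gamma t}. \tag{3}$$

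The same statements hold for rows.

Call a gene *active* if it is minor or if $m>3N/4$. Its allele and the row holding it are then also called active. At most $4m/3$ genes are active. Fix an initial column and a time $t$. Let $R(v)$ be the density, relative to the uniform law, of the column of alleles $v$ at time $t$, and put

$$\varepsilon=e^{-(1-3/N)t}.$$

**PROPOSITION 2.** *There is a random pinning $Z$ such that $R(v)$ is the average of $E[\psi_Z(w)]$ over the labelings $w$ of $v$. It involves only active genes and initially active rows. Any given gene or row is pinned with probability at most $C\varepsilon$. Any two given genes, or two given rows, are pinned with probability at most $C\varepsilon^2$.*

PROOF. If $m\le3N/4$, randomize the labels of the most frequent allele. This changes no alleles and leaves only the minor genes pinned, so (3) applies.

If $m>3N/4$, Section A.1 shows that the labeled column has density

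$$E\left[e^{(t-\theta)_+\mathcal L}\psi_{Z_0}\right],\qquad E(e^{2\theta})\le C, \tag{4}$$

where $Z_0$ has at most $3N/4$ pins on $\{\theta\le t\}$. Conditional on $(\theta,Z_0)$, the bounds (3) hold with $t-\theta$ in place of $t$; they are trivial when $\theta>t$. Now take expectations. □

For large $J$ we also need a description in which the pins are independent. Let $p_k=n_k/N$. Put $\nu=1$ if $K\le2$, and $\nu=K(1+t)$ otherwise.

**PROPOSITION 3.** *There are random numbers $\zeta,r_a\in[0,1]$ and random alleles $\xi_a$ such that, for every $v$,*

$$R(v)\ge E\left[\zeta\prod_{a=1}^N\left(1-r_a+r_a\frac{1_{\{v_a=\xi_a\}}}{p_{\xi_a}}\right)\right]. \tag{5}$$

*Here $r_a=0$ unless row $a$ is initially active and $\xi_a$ is active. With $r'_k=n_k^{-1}\sum_ar_a1_{\{\xi_a=k\}}$,*

$$E(r_a)\le C\varepsilon,\qquad E(r'_k)\le C\varepsilon,\qquad E\left(1-\zeta+\sum_a\frac{r_a^2}{p_{\xi_a}}\right)\le C\nu N\varepsilon^2. \tag{6}$$

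PROOF. First suppose that $m\le3N/4$. Let each pair of pinned genes *meet* at rate $2/N$ and trade rows at a meeting with probability $1/2$. With $f$ pins, releases and meetings together occur at rate

$$\frac{f(N-f+1)}N+\frac{f(f-1)}N=f.$$

Condition on the record $\mathcal M$ of the times, participants and outcomes of all meetings up to time $t$. Let $\ell_\alpha$ be the last meeting time of gene $\alpha$, or 0 if it has none. Consider a path that ends with a set $F$ of $f$ pinned genes and releases each other minor gene at a time $s_\alpha\in(\ell_\alpha,t]$. Up to a factor depending only on $\mathcal M$, its density is

$$\frac{N^f}{N^{\underline f}}\exp\Bigl(-ft-\sum_{\alpha\notin F}s_\alpha\Bigr).$$

Integrating over the release times and writing $r_\alpha=e^{-(t-\ell_\alpha)}$ gives

$$\Pr(F\mid\mathcal M)=\zeta\,\frac{N^f}{N^{\underline f}}\prod_{\alpha\in F}r_\alpha\prod_{\alpha\notin F}(1-r_\alpha), \tag{7}$$

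where $\zeta$ is a normalizing constant.

Composing the recorded trades assigns a distinct row $a$ to each minor gene $\alpha$, and $\alpha$ occupies that row if it is still pinned. Set $r_a=r_\alpha$, and let $\xi_a$ be the allele of $\alpha$. A random labeling of $v$ extends a given pinning with probability at least $\prod_a1_{\{v_a=\xi_a\}}/n_{\xi_a}$, the product being over pinned rows. Multiply this by $N^{\underline f}$ and by (7), and sum over $F$. The result is (5).

Equation (7) implies $\zeta=E(N^{\underline f}/N^f\mid\mathcal M)\le1$. Hence

$$E(1-\zeta)\le E(f^{\underline2})/(2N)\le CN\varepsilon^2.$$

Because $N^f/N^{\underline f}$ increases with $f$, the odds that $\alpha\in F$, given $\mathcal M$ and the status of all other genes, are at least $r_\alpha/(1-r_\alpha)$. Thus $r_\alpha\le\Pr(\alpha\in F\mid\mathcal M)$, and (3) gives the first two bounds in (6). Bounding the contribution of the last meeting by a sum over all meetings yields

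$$E(r_\alpha^2)\le e^{-2t}+\int_0^te^{-2(t-s)}\frac{2m}{N}\,18e^{-\gamma s}\,ds\le C\left(1+\frac{mt}N\right)e^{-\gamma t}. \tag{8}$$

The reciprocal allele frequencies of all the genes sum to $KN$, so (6) follows with $\nu=K(1+t)$. When $m>3N/4$, apply the same argument to the pins of $Z_0$ over time $(t-\theta)_+$, and then use (4).

It remains to obtain $\nu=1$ when $K\le2$. If $m\le3$, the right-hand side of (8) is already at most $C\varepsilon^2$. Section A.2 treats $m\ge4$. □

## 5. Lower bounds for all stopping rules

We construct a table $x$ and a function $g\ge0$ with $\pi(g)=1$ such that

$$P_tg(x)\le\min(1,Ce^t/\Lambda)\qquad\text{for all }t\ge0. \tag{9}$$

By Proposition 1, this proves the lower bounds in (1) and (2).

Merging alleles commutes with the dynamics. If $m_j\le N/2$, merge all minor alleles at locus $j$. Otherwise, collect alleles in decreasing order of frequency until their total first reaches $N/3$. This total is at most $2N/3$; merge the collected alleles, and merge the rest. The new minor count lies between $m_j/3$ and $m_j$. We may therefore assume that every locus has at most two alleles, and we ignore loci with $m_j=0$.

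Put $\rho=e^{-t}$. Given its $f_j$ pins, column $j$ is uniform subject to the pinned rows being minor. The $f_j$ are independent. Since the death rate at $f$ is at most $f$, each $f_j$ stochastically dominates a binomial variable with parameters $(m_j,\rho)$. For any event $\mathcal E$, Bayes' rule gives

$$\frac{\Pr(\mathcal E\mid\text{pins})}{\Pr_0(\mathcal E)}=\frac{\Pr_0(\text{pinned entries are minor}\mid\mathcal E)}{\Pr_0(\text{pinned entries are minor})}. \tag{10}$$

We evaluate this ratio for three designs, using the elementary inequality

$$\frac{(b-h)_+}{b}\,\frac{b'}{b'-h}\le\exp\left[-h\left(\frac1b-\frac1{b'}\right)\right],\qquad 0<b\le b',\quad0\le h<b'. \tag{11}$$

*Nested loci.* Take a group of loci, renumbered so that $m_1\le\cdots\le m_q$, with $m_1+\cdots+m_q\le n$. Start with all their minor genes in distinct units. Let $\mathcal E$ be the event that their sets of minor rows are nested. Under $\Pr_0(\cdot\mid\mathcal E)$, these sets are initial segments of a uniform ordering of the rows. With $F_j=f_1+\cdots+f_{j-1}$, the ratio (10) is therefore

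$$\prod_{j=1}^q\prod_{r=0}^{f_j-1}\frac{(m_j-F_j-r)_+}{m_j-r}\,\frac{N-r}{N-F_j-r}\le\exp\Bigl(-\sum_{i<j}\frac{f_if_j}{2m_j}\Bigr). \tag{12}$$

Here we used (11) and $1/(m_j-r)-1/(N-r)\ge1/m_j-1/N\ge1/(2m_j)$.

For genotypes, $1_{\mathcal E}$ is not a function of the table. We replace it by its average over all ways of ordering each person's two genes at each locus. This average is a function of the table and has the same mean under $\Pr_0$. Every reordering leaves the pins in distinct rows, so (12) still applies.

*The fixed locus.* In the haplotype chain, start each moving locus with its minor rows disjoint from those of locus $J$. Consider the event that, for every $j<J$, the minor rows of loci $j$ and $J$ are nested. Given column $J$, these conditions are independent. Applying (12) to each pair with $f_J=m_J$ shows that the normalized indicator $g$ satisfies

$$P_tg(x)\le E\exp\Bigl(-\sum_{j<J}\frac{f_jm_J}{2\max(m_j,m_J)}\Bigr)\le e^{-\rho A/4}. \tag{13}$$

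The last step uses binomial domination and $1-e^{-u}\ge u/2$ for $0\le u\le1$.

*Homozygotes.* In the genotype chain, start a locus with its $m$ minor genes in distinct people. Let $\mathcal E$ be the event that there are $\lfloor m/2\rfloor$ minor homozygotes. By symmetry, (10) is the probability that $f$ minor genes sampled without replacement lie in distinct people under $\mathcal E$, divided by the same probability for $f$ rows sampled from all $N$. With $\bar m=2\lceil m/2\rceil$, it equals

$$\prod_{r=1}^{f-1}\frac{(\bar m-2r)_+}{\bar m-r}\,\frac{N-r}{N-2r}\le\exp\left[-\frac1{6m}\binom f2\right]. \tag{14}$$

For odd $m$, the formula follows by deleting at random one of $m+1$ paired genes. The inequality follows from (11), $\bar m\le2N/3$ and $\bar m\le2m$.

Now use either nesting on disjoint groups of moving loci or the homozygote design at every locus. Let $g$ be the product of the normalized test functions. Disjoint sets of columns are independent both under the chain and under $\Pr_0$. The exponents in (12) and (14) are monotone in the pin counts, so

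$$P_tg(x)\le E(e^{-W}),\qquad W=\sum_{\{\alpha,\beta\}}c_{\alpha\beta}I_\alpha I_\beta.$$

The $I_\alpha$ are independent Bernoulli variables of mean $\rho$, indexed by minor genes. For nesting, $c_{\alpha\beta}=1/[2\max(m_i,m_j)]$ when the genes lie at different loci $i,j$ of one group. For homozygotes, $c_{\alpha\beta}=1/(6m_j)$ when both lie at locus $j$. All other coefficients vanish.

Call $G=\sum c_{\alpha\beta}$ the *weight* of the design. A nested group contributes $\frac12\sum_{i<j}\min(m_i,m_j)$, and the homozygote design contributes $(m_j-1)/12$ at locus $j$. Suppose that $E(W)=\rho^2G\ge1$. The sum $d_\alpha=\sum_\beta c_{\alpha\beta}$ is at most $(q-1)/2\le\sqrt G$ in a group of $q$ loci and at most $1/6\le\sqrt G$ in the homozygote design. Hence

$$\operatorname{Var}(W)\le\rho^2G+\rho^3\sum_\alpha d_\alpha^2\le3(\rho^2G)^{3/2}.$$

Chebyshev's inequality gives

$$E(e^{-W})\le e^{-\rho^2G/2}+\frac{12}{\rho\sqrt G}\le\frac{13}{\rho\sqrt G}.$$

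The final bound is trivial when $\rho^2G<1$, and $E(e^{-W})\le1$ always.

Section A.3 shows that the largest available weight $G^*$ satisfies

$$B+M\le C(1+G^*). \tag{15}$$

Thus $\Lambda\le C\max(1,A,\sqrt{G^*})$. According to which term is largest, use $g\equiv1$, the design in (13) or a design of weight $G^*$. This proves (9).

## 6. Upper bounds for the Markov chains

Fix a starting tableau $x$ and a target tableau $y$. Let $\Gamma$ be the group of row permutations that carry units to units. For $\sigma\in\Gamma$, let $y^\sigma$ have row $\sigma(a)$ of $y$ as its row $a$. Write $R_j(\sigma)$ for the density of column $j$ at time $t$, evaluated at column $j$ of $y^\sigma$.

The density of a table relative to $\pi$ is the average of the tableau density over all tableaus with that table. These tableaus form a union of $\Gamma$-orbits. It therefore suffices to bound

$$I=\frac1{|\Gamma|}\sum_{\sigma\in\Gamma}\prod_{j=1}^JR_j(\sigma)$$

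from below, uniformly in $x$ and $y$.

Let $\mathcal C=\{j\le L:S_j>\kappa_jN\}$, except that we take $\mathcal C=\varnothing$ for the haplotype chain with $m_J>N/4$. Let $\mathcal R$ consist of the other moving loci. We will prove

$$s(t)\le C\delta,\qquad\delta=A\varepsilon+\Bigl(M+\sum_{j\in\mathcal R}S_j+N\sum_{j\in\mathcal C}\nu_j\Bigr)\varepsilon^2. \tag{16}$$

All auxiliary variables below are chosen independently for different loci. For a moving locus, let $X_j$ and $Y_j$ be its sets of active rows in $x$ and $y$. Each has at most $4m_j/3$ elements.

For $j\in\mathcal R$, apply Proposition 2 and label column $j$ of $y$ uniformly at random. Send each pinned row to the row of $y$ that holds its gene. This defines a random injection $\phi_j$ from $f_j$ rows of $X_j$ into $Y_j$, and

$$R_j(\sigma)=E\left[N^{\underline{f_j}}1_{\{\sigma\supset\phi_j\}}\right].$$

Both the domain and the range obey the probability bounds of Proposition 2. The fixed column of the haplotype chain has the same representation, with all $m_J$ minor genes pinned.

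For $j\in\mathcal C$, apply Proposition 3. Write the factor in (5) as $1+u_j(a,\sigma(a))$, where

$$u_j(a,b)=r_{ja}\left(\frac{1_{\{y_{bj}=\xi_{ja}\}}}{p_{j\xi_{ja}}}-1\right).$$

Let $D$ be the union of the units meeting the domains of the $\phi_j$, $j\notin\mathcal C$. Define $D'$ in the same way from the ranges. Let $\mathcal G$ be the event that both of the following hold.

- (i) No two pins of these injections have their domain rows in one unit, or their range rows in one unit.
- (ii) If $\mathcal C\ne\varnothing$, then $|D|\le N/2$ and $r_{ja}\le1/2$ for all $j\in\mathcal C$ and all $a$.

Two loci $j,l\in\mathcal R$ violate (i) with probability at most $C\varepsilon^2\min(m_j,m_l)$. A locus $j\in\mathcal R$ and the fixed locus do so with probability at most $C\varepsilon\min(m_j,m_J)$. A single locus can do so only in the genotype chain, with probability at most $C\varepsilon^2m_j$.

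For (ii), suppose that $\mathcal C\ne\varnothing$. If $|D|>N/2$, then $F=\sum_{j\in\mathcal R}f_j>N/4$. This has probability at most $CE(F^{\underline2})/N^2\le C\varepsilon^2q^2$, where $q$ counts the loci of $\mathcal R$ with $m_j>0$. Each such locus has $S_j\ge q$, because $\mathcal C$ contains a further polymorphic locus. Hence $q^2\le\sum_{j\in\mathcal R}S_j$. Markov's inequality and (6) control the event that some $r_{ja}>1/2$. Altogether, $\Pr(\mathcal G^c)\le C\delta$.

On $\mathcal G$, the injections combine into one injection $\phi$ on $f=\sum_{j\notin\mathcal C}f_j$ rows. A uniform $\sigma\in\Gamma$ extends $\phi$ with probability $1/N^{\underline f}$ for haplotypes and $1/[N(N-2)\cdots(N-2f+2)]$ for genotypes. In both cases,

$$\Pr\nolimits_\sigma(\sigma\supset\phi)\prod_{j\notin\mathcal C}N^{\underline{f_j}}\ge1.$$

Consequently,

$$I\ge E\Bigl\{1_{\mathcal G}\prod_{j\in\mathcal C}\zeta_j\ E_\sigma\Bigl[\prod_{j\in\mathcal C}\prod_a\bigl(1+u_j(a,\sigma(a))\bigr)\Bigm|\sigma\supset\phi\Bigr]\Bigr\}. \tag{17}$$

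If $\mathcal C$ is empty, (16) follows at once.

Otherwise, we apply Jensen's inequality to the inner expectation. This separates the loci of $\mathcal C$ and avoids a sum over their pairs. Given $\sigma\supset\phi$, the image of each $a\notin D$ is uniform on the complement of $D'$, which has at least $N/2$ rows. Also,

$$u_j(a,b)\ge-r_{ja}\ge-\tfrac12,\qquad\sum_bu_j(a,b)=0,\qquad\sum_bu_j(a,b)^2\le\frac{Nr_{ja}^2}{p_{j\xi_{ja}}}.$$

For $a\in D$, use $\ln(1+u_j)\ge-2r_{ja}$. For $a\notin D$, use $\ln(1+u)\ge u-u^2$ together with

$$\sum_{b\notin D'}u_j(a,b)=-\sum_{b\in D'}u_j(a,b)\ge-\sum_{b\in D'}r_{ja}\frac{1_{\{y_{bj}=\xi_{ja}\}}}{p_{j\xi_{ja}}}.$$

The conditional mean of $\sum_a\ln[1+u_j(a,\sigma(a))]$ is then at least $-V_j$, where

$$V_j=2\sum_{a\in D}r_{ja}+2\sum_{b\in D'}r'_{j,y_{bj}}+2\sum_a\frac{r_{ja}^2}{p_{j\xi_{ja}}}\ge0.$$

Inequality (17) now gives

$$1-I\le\Pr(\mathcal G^c)+\sum_{j\in\mathcal C}E(1-\zeta_j+V_j).$$

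The sets $D$ and $D'$ are independent of the variables at locus $j\in\mathcal C$. By (6), the first two terms of $V_j$ have mean at most

$$C\varepsilon\,E\bigl(|D\cap X_j|+|D'\cap Y_j|\bigr)\le C\varepsilon^2\sum_{l\in\mathcal R}\min(m_j,m_l)+C\varepsilon\min(m_j,m_J),$$

where the last term occurs only for haplotypes. Summed over $j\in\mathcal C$, this is at most $C\varepsilon^2\sum_{l\in\mathcal R}S_l+CA\varepsilon$. The remaining terms are bounded by (6). This proves (16).

Finally, take $t=\ln\Lambda^++c$. Since $\Lambda^+\le3JN$ and $J\le e^n$, we have $\ln\Lambda^+\le2\ln(nJ)\le4N$. Hence $\varepsilon\le Ce^{-0.9c}/\Lambda^+$ and $\nu_j\le C(1+c)\kappa_j$. The coefficient of $\varepsilon^2$ in (16) is then at most $C(1+c)(B^++M)$, apart from the exceptional haplotype case $m_J>N/4$. In that case it is at most $(\sum_{j<J}m_j)^2\le16A^2$. Either way, $s(t)\le Ce^{-c/2}$. Integration and Proposition 1 give the upper bound in (1), and the theorem is proved. □

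## 7. Some examples

We continue to assume that $n\ge40$ and $J\le e^n$. The theorem also covers the variant of the haplotype chain in which all $J$ loci move: append a monomorphic locus and hold it fixed. Suppose that all loci are biallelic, with allele frequencies bounded away from 0. Table 1 gives the resulting values of $H$. Its first row holds for any number of alleles, provided $m_j/N$ is bounded away from 0.

**TABLE 1.** *Expected numbers of steps, to within $O(Jn)$*

| Chain | Lazzeroni and Lange, $J$ fixed | Optimal rule |
|---|---|---|
| Haplotype | $\frac12(J-1)n\ln n$ | $\frac12(J-1)n\ln(nJ)$ |
| Haplotype, all $J\ge2$ loci moving | not considered | $\frac14Jn\ln(nJ)$ |
| Genotype | $Jn\ln n$ | $\frac12Jn\ln(nJ)$ |

In the last two rows, the corresponding continuous time is $t=\frac12\ln(nJ)+O(1)$. The expected number of genes not yet selected is of order $JNe^{-t}$, that is, of order $\sqrt{nJ}$.

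For a panel of rare variants, suppose that every locus is biallelic with $m_j=m\ge1$. The genotype chain then has

$$H=\frac{Jn}2\ln\bigl[J\min(n,Jm)\bigr]+O(Jn).$$

The argument of the logarithm is quadratic in $J$ while $Jm\le n$ and linear afterward.

Our last example shows that $\Lambda^+$ cannot always be replaced by $\Lambda$ in (2). Let $n\to\infty$ in the haplotype chain with a monomorphic fixed locus and $L=n^{70}$ moving loci, each having $n$ distinct alleles. Put $t=\frac12\ln(Ln^2)$, so that $\rho=e^{-t}=n^{-36}$. Then

$$t=\ln\Lambda+\tfrac12\ln n+o(1)=\ln\Lambda^+-O(\ln\ln n).$$

A column started at the identity has density $\sum_\lambda d_\lambda\chi_\lambda\rho^{\gamma_\lambda}$. Here $d_\lambda$ and $\chi_\lambda$ are the dimension and character indexed by the partition $\lambda$, and $\gamma_\lambda=[\binom n2-c(\lambda)]/n$, with $c(\lambda)$ the sum of its contents [Diaconis and Shahshahani (1981)]. If $\lambda_1=n-k$ and $k\ge2$, then

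$$\gamma_\lambda\ge\max(2-2/n,\ k/2)\ge3/2+k/16.$$

The squared dimensions of these partitions sum to at most $n^{2k}$. The density is therefore $1+(n-1)\rho\chi+O(\rho^{3/2})$ uniformly, where $\chi$ is the number of fixed points minus 1 and the remainder has mean 0.

Let $\tau$ be an $n$-cycle. For a group of $n$ loci, consider the event that the columns are $\sigma,\tau\sigma,\ldots,\tau^{n-1}\sigma$ for some $\sigma$. This event depends only on the table. For uniform $\sigma$ and $i\ne l$, character orthogonality gives $E[\chi(\tau^i\sigma)\chi(\tau^l\sigma)]=-1/(n-1)$. Expanding the product of the $n$ densities shows that the event has probability

$$1-\binom n2(n-1)\rho^2+O(n^4\rho^{5/2}+n^9\rho^3)$$

times its stationary probability. The product of these ratios over $L/n$ disjoint groups tends to $e^{-1/2}$. Thus $s(t)\ge1-e^{-1/2}-o(1)$, although $t-\ln\Lambda\to\infty$.

## 8. Discussion

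For a fixed number of loci with common alleles, no use of the allele totals improves the leading term for the haplotype chain. The obstacle is its fixed locus, since one unmoved gene suffices to preserve an association with that locus. When every locus moves, two genes must stay in place, and associations decay at twice the rate. Letting the last locus move therefore multiplies the leading term by $J/[2(J-1)]$. The genotype chain already has this advantage, which an argument that checks every gene cannot detect.

Two limitations remain. When loci and alleles are both numerous and case (c) does not apply, the bounds in (1) can differ at leading order. Also, our upper bound yields exact rules in discrete time and strong stationary times in continuous time, and we have not given a simple way to implement either. The lower bound applies to all of these rules.

## APPENDIX

### A.1. A locus with no frequent allele

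We prove (4). The use of mixtures of uniform laws on Young subgroups, and of the number of cycles to force a large block, is due to White (2019). We give a short derivation from Freudenthal's formula, together with the exponential moment that we need.

For a partition $\mu$ of $N$, choose a uniform set partition with block sizes $\mu_i$, and permute each block uniformly. Let $u_\mu$ be the law of this permutation. It is constant on conjugacy classes, and by Young's rule the mean of $\chi_\lambda$ under it is the Kostka number $K_{\lambda\mu}$. The generator $\mathcal L$ acts on the representation $\lambda$ as the scalar $[c(\lambda)-\binom N2]/N$. Freudenthal's formula in type $A$ [Humphreys (1972), Section 22.3] states that

$$[c(\lambda)-c(\mu)]K_{\lambda\mu}=\sum_{i<j}\sum_{k=1}^{\mu_j}(\mu_i-\mu_j+2k)K_{\lambda,\mu^{ijk}},$$

where $\mu^{ijk}$ results from moving $k$ from part $j$ to part $i$ and reordering. Taking $\lambda=(N)$ shows that the coefficients sum to $\binom N2-c(\mu)$. Comparison of characters now gives

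$$\mathcal Lu_\mu=\frac1N\sum_{i<j}\sum_{k=1}^{\mu_j}(\mu_i-\mu_j+2k)(u_{\mu^{ijk}}-u_\mu). \tag{18}$$

The coefficients are positive, so they are the rates of a Markov process $\mu(s)$. Start it at $(1,\ldots,1)$, and let $\theta$ be the first time that $\mu_1\ge N/4$. By (18), $e^{(t-s)\mathcal L}u_{\mu(s)}$ is a martingale for $s\le t$. Stopping it at $\theta\wedge t$ expresses the law of the shuffle at time $t$ as $E[e^{(t-\theta)_+\mathcal L}u_{\mu(\theta\wedge t)}]$. If $\theta\le t$, condition on the blocks and on the permutation outside a largest block. This leaves a pinning with at most $3N/4$ pins. If $\theta>t$, condition on the whole permutation and pin every gene.

Let $\omega(\sigma)=2^{\operatorname{cyc}(\sigma)}$, where $\operatorname{cyc}$ counts cycles. If all cycles are shorter than $N/4$, at most a quarter of the transpositions split a cycle, and the rest merge two. Hence

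$$\mathcal L\omega\le\frac1N\binom N2\left(\frac14-\frac38\right)\omega=-\frac{N-1}{16}\,\omega.$$

By (18), $e^{(N-1)s/16}u_{\mu(s)}(\omega)$ is a supermartingale until time $\theta$. Since $1\le\omega\le2^N$, we obtain $E(e^{(N-1)\theta/16})\le2^N$. For $N\ge40$, Jensen's inequality gives $E(e^{2\theta})\le2^{33}$.

### A.2. A biallelic locus

We complete Proposition 3 for $K=2$ and $4\le m\le N/2$. Put $p=m/N$. The density $R$ depends only on the number $i\in\{0,\ldots,m\}$ of initially minor rows that are minor in $v$. On functions of $i$,

$$\mathcal Lz^i=\frac1N\left[(m-i)^2(z-1)+i(N-2m+i)(z^{-1}-1)\right]z^i.$$

Replacing $i$ by $z\,d/dz$ writes the right-hand side as $\mathcal Dz^i$. The differential operator $\mathcal D$ has order 2 and leading coefficient $z(z-1)^2/N$, and all its coefficients vanish at $z=1$.

Let $\mathcal K$ be the convex cone generated by the vectors $(z^i)_{i=0}^m$ for $z\ge1$ and by $1_{\{i=m\}}$, which we regard as the case $z=\infty$. It is closed and pointed and has nonempty interior. Such a cone is preserved by $e^{t\mathcal L}$ if $\langle q,\mathcal Lh\rangle\ge0$ whenever $h\in\mathcal K$, $q$ lies in the dual cone and $\langle q,h\rangle=0$ [Schneider and Vidyasagar (1970)]. It suffices to check the generators $h$.

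A dual vector is a polynomial $q(z)=\sum_{i\le m}q_iz^i$ that is nonnegative on $[1,\infty)$. At a zero $z>1$, we have $q'(z)=0$ and $q''(z)\ge0$, so $\mathcal Dq(z)\ge0$. At $z=1$, we have $\mathcal Dq=0$. At $z=\infty$, the condition $q_m=0$ forces $q_{m-1}\ge0$, and $\langle q,\mathcal Lh\rangle=q_{m-1}/N$. Thus $\mathcal K$ is preserved. It contains the initial density, so $R=E[z^i/\Phi(z)]$ for a random $z\in[1,\infty]$, where

$$\Phi(z)=E_0(z^i)=\sum_{k=0}^m\binom mk\frac{m^{\underline k}}{N^{\underline k}}(z-1)^k\le[1+p(z-1)]^m. \tag{19}$$

Expressions at $z=\infty$ are understood as limits. Put $b=p(z-1)$ and $r=b/(1+b)$. Then (19) gives (5) with $\zeta=1$, with $\xi_a$ the minor allele and with $r_a=r$ on the initially minor rows.

It remains to show that $E(r^2)\le C\varepsilon^2$, which implies all of (6). The density produced by $k$ uniformly chosen pins is proportional to $\binom ik$. These functions are linearly independent, and $z^i=\sum_k\binom ik(z-1)^k$. We can therefore couple $z$ with the pin count $f$ so that $w_k=\Pr(f=k\mid z)$ is proportional to the $k$th term of (19).

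For finite $z$ and $k\le m/2-1$,

$$(k+2)^{\underline2}\,w_{k+2}=w_k(z-1)^2\frac{[(m-k)^{\underline2}]^2}{(N-k)^{\underline2}}\ge w_k\frac{b^2m^2}{16}.$$

For $k>m/2-1$, we have $k^{\underline2}\ge m^2/16$. One of these two ranges has conditional probability at least $1/2$; for $z=\infty$ it is the second. Since $r\le\min(b,1)$, it follows that $E(f^{\underline2}\mid z)\ge r^2m^2/32$. By (3), $E(r^2)\le Ce^{-\gamma t}\le C\varepsilon^2$.

### A.3. Inequality (15)

After the merging in Section 5, $m_j\le N/2\le n$. For a set $\mathcal J$ of polymorphic moving loci, put

$$B(\mathcal J)=\sum_{j\in\mathcal J}\min\Bigl(n,\sum_{l\in\mathcal J}\min(m_j,m_l)\Bigr).$$

For $i\ge0$, let class $i$ consist of the $\ell_i$ loci in $\mathcal J$ with $n2^{-i-1}<m_j\le n2^{-i}$. Set $Q=\sum_i\ell_i\min(1,\ell_i2^{-i})$.

Call class $i$ heavy if $\ell_i\ge2^i$, and let $h$ be the total number of loci in heavy classes. Put $a_i=\ell_i2^{-i/2}$ for the other classes and $a_i=0$ for the heavy ones. Then $Q=h+\sum_ia_i^2$, and

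$$\frac{B(\mathcal J)}n\le h+\sum_ia_i\min(2^{i/2},h2^{-i/2})+\sum_{i,i'}a_ia_{i'}2^{-|i-i'|/2}\le9Q.$$

The last step uses the Cauchy–Schwarz inequality, $\sum_i\min(2^i,h^22^{-i})\le4h$ and $\sum_{d\in\mathbb Z}2^{-|d|/2}\le6$.

If $i\ge1$ and $\ell_i\ge2$, form at least $\ell_i/(2q)$ disjoint groups of $q=\min(\ell_i,2^i)$ loci from class $i$. Each group has at most $n$ minor genes and nesting weight at least $q^2n2^{-i}/16$. The class thus supplies weight at least $1/32$ of its contribution to $nQ$. Classes with $\ell_i=1$ contribute at most $4\max_{j\in\mathcal J}m_j$ to $nQ$ in total. Class 0 occurs only for genotypes and contributes at most $2M$. Hence

$$B(\mathcal J)\le C\Bigl(G^*+\max_{j\in\mathcal J}m_j+M\Bigr). \tag{20}$$

For the haplotype chain, let $\mathcal J$ contain all polymorphic moving loci except one with the largest minor count. If $\mathcal J$ is empty, then $B=0$. Otherwise, the loci of $\mathcal J$ contribute exactly $B(\mathcal J)$ to $B$, and the omitted locus contributes at most $\sum_{j\in\mathcal J}m_j\le B(\mathcal J)$. Nesting the two most polymorphic moving loci has weight $\frac12\max_{j\in\mathcal J}m_j$. Since $M=0$, (20) proves (15).

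For the genotype chain, let $\mathcal J$ contain all polymorphic loci. Then $B\le2B(\mathcal J)\le C(G^*+M)$. The homozygote design shows that the loci with $m_j\ge2$ contribute at most $24G^*$ to $M$. Nesting the loci with $m_j=1$ in pairs shows that there are at most $4G^*+1$ of them. This again proves (15).
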